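\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Sen's Axiom $\beta$ Characterizes Voting by Veto\\ When Alternatives Can Be Blended}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I give a representation theorem for Sen's axiom $\beta$ on a finite set of $n$ alternatives. A committee starts from a list containing the alternatives in a menu and their blends, which divide a budget among them. Its members have fixed weak orders over these options, and may rank a blend below all of its ingredients. Each member in turn sincerely strikes out her worst remaining options, unless she is indifferent among all that remain. An observer sees only which unblended alternatives survive. A choice correspondence arises in this way, for some committee and a sufficiently divisible budget, if and only if it satisfies $\beta$. The members can always be given convex utility functions. Allowing several members to veto at once, I characterize the behavior that is possible in $k$ rounds, for every $k$. These classes grow strictly from Bordes's $\beta^{+}$, at one round, to $\beta$, at $n-1$ rounds. The number of members needed in the worst case is $\lambda^{n}$ up to polynomial factors, where $\lambda\approx 1.709$. Without blends a single committee is not always enough, but $\beta$ still characterizes the joint verdict of separate committees whose members have transitive, possibly incomplete, preferences.

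\noindent \textbf{J.E.L. codes:} D01, D71.
\end{abstract}

\section{Introduction}

Rational choice from finite menus is the conjunction of two axioms of Sen (1969, 1971). Axiom $\alpha$ says that a chosen alternative stays chosen when other alternatives are withdrawn. Axiom $\beta$ says that alternatives which are chosen together stand or fall together when other alternatives are added. Decoy effects violate $\alpha$, and so do most voting rules. This raises the question of what kind of decision making is described by $\beta$ alone.

For neighboring axioms the question has an answer. Path independent choice collects the best alternatives of several linear orders (Aizerman and Malishevski, 1981; see Moulin, 1985). Sen's $\gamma$ and the axiom $\beta^{+}$ of Bordes (1976) describe the maximization of a relation which becomes coarser as the menu grows (Tyson, 2008; Duggan, 2019; Brandt and Dong, 2022). I know of no corresponding theorem for $\beta$.

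V\'{a}zquez Corte (2020) offers a lead. In his model of minimal compromise, a weak order draws up a shortlist and a linear order vetoes the worst alternative on it. He emphasizes that this behavior satisfies $\beta$ and may violate $\alpha$, and he proposes the study of vetoes cast by weak orders. His model covers only a small part of $\beta$. For instance, it always satisfies $\beta^{+}$ and never produces a cycle.

In this paper I show that vetoes account for all of $\beta$. The model has any number of vetoers, each with a weak order. They deliberate over the alternatives in the menu and over \emph{blends} of these alternatives. In each round some of them strike out their worst remaining options, in full view of the others. The choice set consists of the unblended alternatives that survive. Neither the preferences nor the order of play depend on the menu, and vetoes are sincere.

My main result, Theorem 1, is that a choice correspondence on a finite set has such a representation if and only if it satisfies $\beta$. It suffices to have one vetoer per round, each with a convex utility function. Theorem 2 shows that behavior reveals the least number of rounds and the alternatives that must survive each round. With $n$ alternatives this gives $n-1$ successively weaker axioms, of which the first is $\beta^{+}$ and the last is $\beta$. Blends cannot simply be dropped from the model, and the vetoers must be allowed to dislike them. Theorem 3 shows that they can be replaced by incomplete preferences together with separate deliberation. Theorem 4 determines, up to polynomial factors, how many vetoers are needed in the worst case.

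Voting by veto goes back to Mueller (1978). In individual choice, Manzini and Mariotti (2007) and Apesteguia and Ballester (2013) apply several relations in sequence, each of which keeps its maximal alternatives. Bhardwaj and Manocha (2021) reject minimal alternatives in a first stage. These three papers concern single-valued choice, for which $\beta$ is vacuous. The closest result to mine is Tyson's: $\beta^{+}$ holds if and only if choice from each menu maximizes a weak order on that menu, with weak preferences preserved as the menu grows. The one-round case of Theorem 2 can be read as a version of it in which preferences do not vary with the menu. My revealed shortlists iterate the local revealed preference used in that literature, in the spirit of the $\gamma$-hull of Brandt and Dong (2022). The idea of rationalizing choice on an enlarged set of objects has been used for path independence; see Danilov and Koshevoy (2005). Counting the preferences that a representation needs follows Kalai, Rubinstein and Spiegler (2002).

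\section{Interpretation}

A town council has a budget and a menu of projects, say a bridge, a tunnel and a ferry. It can spend everything on one project or divide the money. The councillors take turns crossing out the proposals they like least, and the minutes record which single projects are still acceptable at the end. A councillor who opposes the ferry may think that half a tunnel is worse still. When the tunnel is on the menu she spends her veto there, and the ferry survives. Thus a larger menu can rescue an alternative, contrary to $\alpha$. Convex utility is natural here if projects have increasing returns.

A blend can also be read as a lottery. The utility functions that I construct are maxima of finitely many linear functions. They are therefore the preferences of expected utility maximizers who must each take some private action before the lottery is drawn (Kreps and Porteus, 1979; Machina, 1984).

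\section{Model}

Let $X$ be a set of $n$ alternatives, where $2\leq n<\infty$. Its nonempty subsets are called \emph{menus}. A \emph{choice correspondence} $c$ assigns to every menu $A$ a nonempty set $c(A)\subseteq A$. It is \emph{decisive} if every $c(A)$ is a singleton. A \emph{preorder} is a reflexive and transitive relation, and a \emph{weak order} is a complete preorder. I will use the following two axioms.\bigskip

\noindent $\beta$: If $A\subseteq B$ and $c(A)\cap c(B)\neq\varnothing$, then $c(A)\subseteq c(B)$.\bigskip

\noindent $\beta^{+}$: If $A\subseteq B$ and $A\cap c(B)\neq\varnothing$, then $c(A)\subseteq c(B)$.\bigskip

\noindent The second is Condition 1 in V\'{a}zquez Corte (2020).

Fix a budget of $N\geq1$ indivisible units. An \emph{option} is a map $p:X\rightarrow\{0,\dots,N\}$ whose values sum to $N$. Write $p(A)=\sum_{x\in A}p(x)$, and let $\Delta(A)$ be the set of options with $p(A)=N$. I identify an alternative $x$ with the option that gives all units to $x$. The other options are \emph{blends}. If $N=1$ there are no blends.

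For a preorder $W$ and a set $E$ of options, let $\min(E,W)=\{p\in E:qWp\text{ for all }q\in E\}$. The options that $W$ \emph{vetoes} in $E$ are
\[
v(E,W)=
\begin{cases}
\min(E,W) & \text{if }\min(E,W)\neq E,\\
\varnothing & \text{otherwise.}
\end{cases}
\]

A \emph{committee} consists of a budget $N$, a number of rounds $k\geq1$, and finitely many members. Each member is assigned to one round and, unless I say otherwise, has a weak order on $\Delta(X)$. Let $\mathcal{W}_{t}$ be the possibly empty collection of the preferences in round $t$. At a menu $A$ the \emph{list} of options evolves by
\[
L_{0}(A)=\Delta(A),\qquad
L_{t}(A)=L_{t-1}(A)\setminus\bigcup_{W\in\mathcal{W}_{t}}v(L_{t-1}(A),W).
\]
The \emph{shortlist} after round $t$ is $S_{t}(A)=X\cap L_{t}(A)$.

\begin{definition}
\upshape A choice correspondence $c$ admits a \emph{veto representation} in $k$ rounds if some committee with $k$ rounds has $S_{k}(A)=c(A)$ for every menu $A$. The representation is \emph{sequential} if every round has one member. It is \emph{convex} if every member's weak order is represented by the restriction to $\Delta(X)$ of a convex, piecewise linear function on $\mathbb{R}^{X}$.
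\end{definition}

Minimal compromise is a sequential case with $N=1$. The first $n-1$ members share one weak order, so together they remove everything outside its top class in the menu. The last member has the linear order. The next example shows what blends add.

\begin{example}
\upshape Let $X=\{x,y,z\}$ and $N=2$. There is one round with three members. The first puts the blends involving $z$ at the bottom, $y$ next, and everything else at the top. The second does the same with the blends involving $x$ and the alternative $z$. The third does the same with the blends involving $y$ and the alternative $x$. The choices are
\[
\begin{tabular}{ccccc}
$A$ & $\{x,y\}$ & $\{y,z\}$ & $\{x,z\}$ & $\{x,y,z\}$\\
$c(A)$ & $\{x\}$ & $\{y\}$ & $\{z\}$ & $\{x,y,z\}$
\end{tabular}
\]
This is the top cycle of a cyclic majority relation.

Every representation of these choices has a member who ranks some blend below all the alternatives it funds. Otherwise each first-round member has an alternative among her worst options in $\Delta(X)$. Since $c(X)=X$, she must be indifferent among all options. The same then holds in every later round, and nothing is ever vetoed. $\blacktriangle$
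\end{example}

Vetoes preserve the inclusion of one list in another for as long as the lists overlap. This does not depend on what the options are, or on completeness.

\begin{lemma}
Let the members have preorders. Start the procedure from two lists $E_{0}\subseteq F_{0}$, and let $E_{t}$ and $F_{t}$ be the lists after round $t\geq1$. If $E_{t-1}\cap F_{t}\neq\varnothing$, then $E_{t}\subseteq F_{t}$.
\end{lemma}

\begin{proof}
I use induction on $t$. Take $q\in E_{t-1}\cap F_{t}$. First, $E_{t-1}\subseteq F_{t-1}$. This is assumed for $t=1$. For $t>1$ it follows from the induction hypothesis, since $q\in E_{t-2}\cap F_{t-1}$.

Now take $p\in E_{t-1}\setminus F_{t}$. Some $W\in\mathcal{W}_{t}$ vetoes $p$ in $F_{t-1}$, and it does not veto $q$ there. So $p\in\min(F_{t-1},W)$ and $q\notin\min(F_{t-1},W)$. By transitivity, $pWq$ fails. Hence $\min(E_{t-1},W)$ contains $p$ and omits $q$. Thus $W$ vetoes $p$ in $E_{t-1}$, and $p\notin E_{t}$.
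\end{proof}

\begin{lemma}
The shortlists of any committee satisfy
\begin{equation}\label{nest}
A\subseteq B\ \text{ and }\ S_{t-1}(A)\cap S_{t}(B)\neq\varnothing
\quad\Longrightarrow\quad S_{t}(A)\subseteq S_{t}(B),
\end{equation}
even if its members only have preorders. In particular, $S_{k}$ satisfies $\beta$.
\end{lemma}

\begin{proof}
Apply Lemma 1 to $\Delta(A)\subseteq\Delta(B)$ and intersect with $X$. For the last claim, take $t=k$ and use $S_{k}(A)\subseteq S_{k-1}(A)$.
\end{proof}

\section{Revelation of Shortlists}

The observer does not see the intermediate shortlists, but (\ref{nest}) lets her draw inferences about them. Suppose that $x$ is chosen from $A$, and that in a larger menu $B$ it is rejected in favor of some $y\in A$. Then $y$ must be vetoed at $A$ strictly before $x$ is vetoed at $B$. Repeated reversals therefore require many rounds.

\begin{example}
\upshape Fix $1\leq k\leq n-1$, and order $X$ so that $x$ and $y$ come first. If $A$ does not contain both $x$ and $y$, let $c$ choose its first element. If it contains both, put $h(A)=\min\{|A|-1,k\}$, and let $c(A)=\{x\}$ when $h(A)$ is odd and $c(A)=\{y\}$ when it is even. Being decisive, $c$ satisfies $\beta$.

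Take menus $\{x,y\}=A_{1}\subset\dots\subset A_{k}$ with $|A_{j}|=j+1$. In any veto representation, let $t_{j}$ be the round in which the unchosen one of $x$ and $y$ is vetoed at $A_{j}$. For $j<k$ that alternative is chosen from $A_{j+1}$, so it lies in $S_{t_{j}-1}(A_{j})\cap S_{t_{j}}(A_{j+1})$. By (\ref{nest}), $c(A_{j})\subseteq S_{t_{j}}(A_{j+1})$. Hence $t_{j+1}>t_{j}$, and at least $k$ rounds have members. $\blacktriangle$
\end{example}

To collect all such inferences, I define \emph{revealed shortlists} $c_{0},c_{1},\dots$ from $c$ alone. Let $c_{0}(A)=A$. Given $c_{t-1}$ and a menu $B$, write
\[
xR_{t}^{B}y\quad\text{if }x\in c(A)\text{ and }y\in c_{t-1}(A)\text{ for some menu }A\subseteq B.
\]
In words, $x$ is chosen somewhere inside $B$ while $y$ is known to reach round $t$. Let $c_{t}(B)$ consist of $c(B)$ and all alternatives from which a chain of $R_{t}^{B}$ comparisons leads to an element of $c(B)$.

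\begin{lemma}
Let $c$ be a choice correspondence and let $t\geq1$.
\begin{enumerate}
\item[(i)] $c(A)\subseteq c_{t}(A)\subseteq c_{t-1}(A)$ for every menu $A$.
\item[(ii)] If $A\subseteq B$ and $c_{t-1}(A)\cap c_{t}(B)\neq\varnothing$, then $c_{t}(A)\subseteq c_{t}(B)$.
\item[(iii)] If $c$ satisfies $\beta$ and $|B|\leq t+1$, then $c_{t}(B)=c(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first inclusion holds by definition, and so does $c_{1}(A)\subseteq A$. If $c_{t}(A)\subseteq c_{t-1}(A)$ for all $A$, then $R_{t+1}^{B}\subseteq R_{t}^{B}$, and so $c_{t+1}(B)\subseteq c_{t}(B)$ for all $B$.

(ii) Take $y\in c_{t-1}(A)\cap c_{t}(B)$. Every $x\in c(A)$ has $xR_{t}^{B}y$, so $c(A)\subseteq c_{t}(B)$. Every other element of $c_{t}(A)$ is joined to $c(A)$ by a chain in $R_{t}^{A}$, and $R_{t}^{A}\subseteq R_{t}^{B}$.

(iii) The claim is trivial for $t=0$, and I proceed by induction. It suffices to show that $xR_{t}^{B}y$ and $y\in c(B)$ imply $x\in c(B)$. Let $A\subseteq B$ witness $xR_{t}^{B}y$. If $A=B$, then $x\in c(B)$. Otherwise $|A|\leq t$, so $y\in c_{t-1}(A)=c(A)$. Then $\beta$ gives $x\in c(B)$.
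\end{proof}

\begin{lemma}
In every veto representation of $c$ in $k$ rounds, $c_{t}(B)\subseteq S_{t}(B)$ for all menus $B$ and all $t\leq k$.
\end{lemma}

\begin{proof}
This holds for $t=0$. Suppose it holds for $t-1$. Since $c(B)\subseteq S_{t}(B)$, it suffices to show that $xR_{t}^{B}y$ and $y\in S_{t}(B)$ imply $x\in S_{t}(B)$. Let $A\subseteq B$ witness $xR_{t}^{B}y$. Then $y\in c_{t-1}(A)\subseteq S_{t-1}(A)$. By (\ref{nest}), $x\in c(A)\subseteq S_{t}(A)\subseteq S_{t}(B)$.
\end{proof}

Theorem 2 below shows that a single committee attains all of these bounds. So $c_{t}(B)$ is exactly the set of alternatives that survive round $t$ at $B$ in every representation.

\section{Characterization}

The conditions that characterize the model form a sequence, one for each $k\geq1$.\bigskip

\noindent\textbf{Condition $\beta_{k}$.} If $A\subseteq B$ and $c_{k-1}(A)\cap c(B)\neq\varnothing$, then $c(A)\subseteq c(B)$.\bigskip

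Suppose that an alternative chosen from the larger menu is revealed to reach round $k$ in the smaller one. The condition says that everything chosen from the smaller menu is then chosen from the larger one. By the definition of $c_{k}$, it holds if and only if $c_{k}=c$.

To build committees I first describe a simpler procedure, which refers to the original menu directly. A \emph{cut} is a pair $(P,\mathcal{B})$, where $P\subseteq X$ and $\mathcal{B}$ is a family of menus. It \emph{covers} $A$ if $A\subseteq B$ for some $B\in\mathcal{B}$. Suppose that finitely many cuts are assigned to rounds $1,\dots,k$. Put $O_{0}(A)=A$. A cut of round $t$ \emph{acts} at $A$ if it covers $A$ and $O_{t-1}(A)\cap P\neq\varnothing$. Let $O_{t}(A)$ be the intersection of $O_{t-1}(A)$ with the sets $P$ of all cuts of round $t$ that act at $A$.

A committee member responds only to the current list. The next lemma shows that she can nevertheless carry out a cut. The reason is that the blends near a surviving alternative carry a record of the original menu, and some of them can absorb a veto that is not wanted.

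\begin{lemma}
Let cuts be assigned to $k$ rounds, and let $N>2(3n)^{k}$. Each cut can be replaced by one member of the same round, with a convex, piecewise linear utility function, so that $S_{t}(A)=O_{t}(A)$ for all $t$ and $A$.
\end{lemma}

\begin{proof}
A cut never removes anything from a singleton, so I may assume that every family $\mathcal{B}$ contains all singletons. Replace the cut $(P,\mathcal{B})$ by a member with the convex, piecewise linear utility function
\begin{equation}\label{util}
u(p)=\max_{B\in\mathcal{B}}p(B)+\sum_{x\in P}\max\{0,\,p(x)-N/2\}.
\end{equation}
At an alternative $x$ the first term is $N$. The second is $N/2$ if $x\in P$ and zero otherwise.

There is nothing to prove for singleton menus, so fix $A$ with $|A|\geq2$. Let $\rho_{t}=(3n)^{k-t}$. I show by induction on $t$ that
\begin{enumerate}
\item[(a)] if $x\in O_{t}(A)$, $p\in\Delta(A)$ and $p(x)\geq N-\rho_{t}$, then $p\in L_{t}(A)$;
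\item[(b)] if $p\in L_{t}(A)$ and $p(x)>N/2$, then $x\in O_{t}(A)$.
\end{enumerate}
Together these give $S_{t}(A)=O_{t}(A)$. Both hold for $t=0$. Suppose that they hold for $t-1$, and consider a member of round $t$ with cut $(P,\mathcal{B})$.

Let $x\in O_{t-1}(A)$. Call $p\in\Delta(A)$ \emph{close} to $x$ if $p(x)\geq N-\rho_{t}$. At such an option each of the two terms of (\ref{util}) is at most $\rho_{t}$ below its value at $x$. Hence $u(p)\geq u(x)-2\rho_{t}$.

Let $q^{x}$ give $3\rho_{t}$ units to each alternative in $A\setminus\{x\}$ and the rest to $x$. Then $q^{x}(x)\geq N-\rho_{t-1}>N/2$. So $q^{x}\in L_{t-1}(A)$ by (a), and $q^{x}$ gives at least $3\rho_{t}$ units to every alternative in $A$. Neither term of (\ref{util}) is larger at $q^{x}$ than at $x$. If one of them is smaller by at least $3\rho_{t}$, then $q^{x}$ is strictly worse than every option close to $x$, and the member vetoes none of those options. There are three cases.

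First, suppose that the cut does not cover $A$. Every $B\in\mathcal{B}$ omits an alternative in $A$, so the first term at $q^{x}$ is at most $N-3\rho_{t}$. The member vetoes no option close to any $x\in O_{t-1}(A)$.

Second, suppose that the cut covers $A$ and $O_{t-1}(A)\cap P=\varnothing$. The first term equals $N$ on $\Delta(A)$. By (b), the second term vanishes on $L_{t-1}(A)$. The member is indifferent and vetoes nothing.

Third, suppose that the cut acts at $A$. For $x\in O_{t-1}(A)\cap P$, the second term is smaller at $q^{x}$ than at $x$ by at least $3\rho_{t}$. So the member vetoes no option close to such an $x$. Moreover, $u\geq N$ on $L_{t-1}(A)$, with strict inequality at such an $x$. An option in the list that gives more than $N/2$ units to an alternative outside $P$ has utility exactly $N$. The member vetoes every such option.

Now let $x\in O_{t}(A)$. It belongs to $P$ for every cut that acts. The options close to $x$ lie in $L_{t-1}(A)$ and, by the three cases, nobody vetoes them. This proves (a). Next let $p\in L_{t}(A)$ and $p(x)>N/2$. Then $x\in O_{t-1}(A)$ by the induction hypothesis. By the third case, $x\in P$ for every cut that acts. So $x\in O_{t}(A)$, which proves (b).
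\end{proof}

The main result follows.

\begin{theorem}
For a choice correspondence $c$ on a finite set, the following are equivalent.
\begin{enumerate}
\item[(i)] $c$ satisfies $\beta$.
\item[(ii)] $c$ admits a veto representation.
\item[(iii)] For every sufficiently large budget $N$, $c$ admits a sequential, convex veto representation.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 2. Suppose that $c$ satisfies $\beta$. List all menus as $B_{1},\dots,B_{k}$ in order of nondecreasing size, and assign to round $t$ the single cut $(c(B_{t}),\{B_{t}\})$.

Fix $A=B_{j}$. No cut before round $j$ covers $A$, so $O_{j-1}(A)=A$ and $O_{j}(A)=c(A)$. Suppose that $t>j$, that $O_{t-1}(A)=c(A)$, and that the cut of round $t$ acts at $A$. Then $A\subseteq B_{t}$ and $c(A)\cap c(B_{t})\neq\varnothing$. By $\beta$, $c(A)\subseteq c(B_{t})$, so the cut removes nothing. Hence $O_{k}(A)=c(A)$, and Lemma 5 gives (iii).
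\end{proof}

The next theorem determines how many rounds are needed.

\begin{theorem}
Let $k\geq1$. A choice correspondence admits a veto representation in $k$ rounds if and only if it satisfies $\beta_{k}$. In that case it has a convex one with $S_{t}=c_{t}$ for all $t\leq k$. Moreover,
\[
\beta^{+}\iff\beta_{1}\implies\beta_{2}\implies\dots\implies\beta_{n-1}\iff\beta,
\]
and $\beta_{k}$ does not imply $\beta_{k-1}$ for any $2\leq k\leq n-1$.
\end{theorem}

\begin{proof}
If $c$ has a representation in $k$ rounds, Lemma 4 gives $c_{k}(B)\subseteq S_{k}(B)=c(B)$ for all $B$. So $c_{k}=c$ and $\beta_{k}$ holds.

Conversely, suppose that $c_{k}=c$. Assign to round $t$ the cuts $(c_{t}(B),\{B\})$, one for each menu $B$. I claim that $O_{t}=c_{t}$ for all $t\leq k$. This holds for $t=0$. Suppose it holds for $t-1$. If the cut for $B$ acts at $A$ in round $t$, then $c_{t}(A)\subseteq c_{t}(B)$ by Lemma 3(ii). The cut for $A$ itself does act, by Lemma 3(i). Hence $O_{t}(A)=c_{t}(A)$. Lemma 5 now gives the desired representation.

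Since $c_{0}(A)=A$, Condition $\beta_{1}$ is $\beta^{+}$. By Lemma 3(i), $\beta_{k}$ implies both $\beta_{k+1}$ and $\beta$. By Lemma 3(iii), $\beta$ implies $c_{n-1}=c$, which is $\beta_{n-1}$.

For the last claim, take $c$ from Example 2. It has no representation in $k-1$ rounds, so I only need to produce it with $k$ rounds of cuts. Let $w_{t}=x$ for odd $t$ and $w_{t}=y$ for even $t$. Assign to round $t$ the cut
\[
\bigl(\{w_{t}\},\ \{B\supseteq\{x,y\}:h(B)=t\}\bigr).
\]
To round 1 add the cut $(\{x,y\},\{X\})$, and the cuts $(c(B),\{B\})$ for all menus $B$ that do not contain both $x$ and $y$. If $A$ does not contain both, every first-round cut that acts at $A$ spares its first element, so $O_{1}(A)=c(A)$. If $A$ contains both, its other alternatives are removed in round 1, while $x$ and $y$ both remain until round $h(A)$ leaves $\{w_{h(A)}\}=c(A)$. Later cuts do not change a singleton.
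\end{proof}

Characterizations on the full domain need not give valid tests when some menus are unobserved (de Clippel and Rozen, 2021). Theorem 1 does.

\begin{corollary}
Let $c$ be observed only on a family $\mathcal{D}$ of menus. It extends to a choice correspondence with a veto representation if and only if $\beta$ holds for all pairs of menus in $\mathcal{D}$.
\end{corollary}

\begin{proof}
Necessity follows from Lemma 2. For sufficiency, consider for each menu $B$ the finest partition of $B$ in which every set $c(D)$, with $D\in\mathcal{D}$ and $D\subseteq B$, lies within a cell. If $B\in\mathcal{D}$, then $c(B)$ is one of these sets, and each of the others lies inside it or is disjoint from it. So $c(B)$ is a cell. If $B\notin\mathcal{D}$, define $c(B)$ to be any cell. When $A\subseteq B$, every cell of $A$ lies within a cell of $B$. Hence the extension satisfies $\beta$, and Theorem 1 applies.
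\end{proof}

Theorem 1 is false without blends, even if members may have incomplete preferences and may veto simultaneously.

\begin{example}
\upshape Let $Y=\{0,1,2,3\}$, with addition modulo 4, and $X=Y\cup\{z\}$. For $i\in Y$ let $A_{i}=\{i,i+1,i+2\}$ and $B_{i}=A_{i}\cup\{z\}$. Define
\[
\begin{tabular}{ccccc}
$A$ & $A_{i}$ & $B_{i}$ & $Y$ & $X$\\
$c(A)$ & $\{i,i+1\}$ & $\{i+2\}$ & $Y$ & $X$
\end{tabular}
\]
and choose a single alternative from every other menu. The proper supersets of $A_{i}$ are $B_{i}$, $Y$ and $X$, so $\beta$ holds.

Suppose that a committee with $N=1$, whose members have preorders, produces $c$. Let $t_{i}$ be the round in which $i+2$ is vetoed at $A_{i}$. Since $i+2$ is chosen from $B_{i}$, (\ref{nest}) shows that $L_{t_{i}}(B_{i})$ contains all of $A_{i}$. If $t_{i+1}\leq t_{i}$, then
\[
L_{t_{i}}(A_{i+1})=\{i+1,i+2\}\subseteq L_{t_{i}}(B_{i}).
\]
The alternative $i+2$ stays on both lists to the end. By Lemma 1, the inclusion persists through any remaining rounds. This gives $c(A_{i+1})\subseteq c(B_{i})$, which is false. Hence $t_{0}<t_{1}<t_{2}<t_{3}<t_{0}$, a contradiction. $\blacktriangle$
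\end{example}

The difficulty is that, without blends, a veto erases information about the original menu. It disappears if several committees each receive that menu.

\begin{theorem}
A choice correspondence $c$ satisfies $\beta$ if and only if there are finitely many committees, each with $N=1$ and one member per round, whose members have preorders on $X$, such that every $c(A)$ is the intersection of their final lists at $A$.
\end{theorem}

\begin{proof}
Suppose that such committees exist, and let $A\subseteq B$. An alternative in $c(A)\cap c(B)$ survives at both menus in every committee. By Lemma 2, each committee's final list at $A$ is contained in its final list at $B$. So $c(A)\subseteq c(B)$.

Conversely, suppose that $c$ satisfies $\beta$. I build one committee for each menu $B$. For a menu $D\subseteq B$, let $\sigma(D)$ be whichever of $D\cap c(B)$ and $D\setminus c(B)$ contains $c(D)$. By $\beta$, one of them does. The committee has a member for each menu $D\subseteq B$, in order of nondecreasing size. She ranks $\sigma(D)$ above $D\setminus\sigma(D)$ and is indifferent within each of these sets. She cannot compare an alternative outside $D$ with any other alternative. Thus she vetoes only if the list lies within $D$ and meets both sets, and then she removes the part outside $\sigma(D)$.

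If $A\not\subseteq B$, nobody vetoes anything at $A$. If $A\subseteq B$, nobody vetoes before the member for $A$, who leaves $\sigma(A)$. This set lies inside $c(B)$ or is disjoint from it, so nobody vetoes afterwards. The final list therefore contains $c(A)$ for every $A$, and equals $c(A)$ when $A=B$. Intersecting over all $B$ gives $c$.
\end{proof}

\section{Committee Size}

The proof of Theorem 1 uses one member for each of the $2^{n}-1$ menus. Exponentially fewer are enough. Let $m(c)$ be the least number of members in any veto representation of $c$, with any budget and any number of rounds. Let $M(n)$ be the maximum of $m(c)$ over all $c$ on $n$ alternatives that satisfy $\beta$.

Write $H(a)=-a\log_{2}a-(1-a)\log_{2}(1-a)$, with $H(0)=H(1)=0$. On $[1/2,1]$ this function decreases from 1 to 0, so there is a unique $\kappa$ in that interval with $H(\kappa)=\kappa$. Put $\lambda=2^{\kappa}$. Numerically, $\kappa\approx0.773$ and $\lambda\approx1.709$.\bigskip

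\noindent\textbf{Fact 1:} (Cover and Thomas, 2006, Chapter 11) For $0\leq s\leq n$,
\[
\frac{2^{nH(s/n)}}{n+1}\leq\binom{n}{s}\leq2^{nH(s/n)}.
\]

\begin{theorem}
For $n\geq4$,
\[
\frac{\lambda^{n}}{2n^{4}}\leq M(n)\leq n^{2}\lambda^{n}.
\]
Every decisive $c$ has $m(c)\leq2(n-1)\lceil\log_{2}n\rceil$, and some decisive $c$ has $m(c)\geq n-1$. Both upper bounds can be met by sequential, convex representations.
\end{theorem}

\begin{proof}
I begin with the upper bound on $M(n)$. Let $c$ satisfy $\beta$. Say that $P\subseteq X$ \emph{fits} a menu $B$ if $c(B)=B\cap P$. A uniformly random $P$ fits a given menu of size $s$ with probability $2^{-s}$. If $n2^{s}$ sets are drawn independently, the probability that some menu of size $s$ is fitted by none of them is at most $2^{n}e^{-n}<1$. One can also use the sets $c(B)$ themselves. So there is a family $\mathcal{P}_{s}$ that fits all menus of size $s$ and has
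\[
|\mathcal{P}_{s}|\leq\min\left\{n2^{s},\binom{n}{s}\right\}\leq n\lambda^{n}.
\]
The last inequality uses the first term for $s\leq\kappa n$, and Fact 1 for $s>\kappa n$.

For $s=2,\dots,n$ in turn, and for each $P\in\mathcal{P}_{s}$, give a round to the cut $(P,\mathcal{B})$, where $\mathcal{B}$ consists of the menus of size $s$ that $P$ fits. Fix $A$ with $|A|\geq2$. The cuts with $s<|A|$ do not cover $A$. A cut with $s=|A|$ covers $A$ exactly when $P$ fits $A$, so these cuts leave $c(A)$. If a later cut acts, then $A\subseteq B$ for some $B$ with $c(B)=B\cap P$, and $c(A)$ meets $P$. So $c(A)$ meets $c(B)$, and $\beta$ gives $c(A)\subseteq P$. Nothing more is removed. Lemma 5 gives a sequential, convex representation with at most $n^{2}\lambda^{n}$ members.

For the lower bound let $s=\lfloor\kappa n\rfloor$, so that $n/2\leq s<n$ and $s\geq3$. Following Graham and Sloane (1980), number the alternatives $1,\dots,n$ and group the menus of size $s$ by their sum modulo $n$. Let $\mathcal{F}$ be a largest group and let $f=|\mathcal{F}|$. No two menus in $\mathcal{F}$ share $s-1$ alternatives. Since $H(s/n)\geq\kappa$, Fact 1 gives
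\[
f\geq\frac{\lambda^{n}}{n(n+1)}.
\]
For each $B\in\mathcal{F}$ pick any nonempty proper subset $C_{B}$ and some $z_{B}\in C_{B}$. Let $A_{B}=B\setminus\{z_{B}\}$, and define
\[
c(B)=C_{B},\qquad c(A_{B})=B\setminus C_{B}.
\]
From every other menu choose everything if its size is at least $s$, and a single alternative otherwise.

This $c$ satisfies $\beta$. A violation needs menus $A\subsetneq D$ with $|c(A)|\geq2$ and $c(D)\neq D$. Then $|D|\leq s$, so $A=A_{B}$ for some $B\in\mathcal{F}$. It follows that $D$ has size $s$ and belongs to $\mathcal{F}$. As $D$ contains $A_{B}$, it equals $B$. But $c(A_{B})$ and $c(B)$ are disjoint.

Consider any veto representation of $c$. Fix $B\in\mathcal{F}$ and $x\in B\setminus C_{B}$, and let $W$ veto $x$ at $B$ in round $t$. Since $x\in L_{t-1}(A_{B})\cap L_{t-1}(B)$, we have $L_{t-1}(A_{B})\subseteq L_{t-1}(B)$. This is immediate for $t=1$ and follows from Lemma 1 for $t>1$. So $x$ is also worst for $W$ in $L_{t-1}(A_{B})$. It is not vetoed there, and hence $W$ is indifferent on that list, which contains $B\setminus C_{B}$. On the other hand, no element of $C_{B}$ is vetoed at $B$, so all of them are strictly better than $x$. Therefore
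\[
C_{B}=B\cap\{y\in X:W\text{ ranks }y\text{ strictly above }x\}.
\]

Write $M=M(n)$. Each member supplies at most $n$ upper contour sets of this kind. So every assignment $(C_{B})_{B\in\mathcal{F}}$ is determined by a list of $nM$ subsets of $X$, together with one position in that list for each $B$. Counting assignments gives
\[
(2^{s}-2)^{f}\leq2^{n^{2}M}(nM)^{f}.
\]
If $2nM\geq2^{s}-2$, then $M\geq\lambda^{n}/(8n)$, because $2^{s}-2\geq2^{s-1}\geq\lambda^{n}/4$. Otherwise the inequality gives $2^{f}\leq2^{n^{2}M}$, so $M\geq\lambda^{n}/(n^{3}(n+1))$. In both cases $M\geq\lambda^{n}/(2n^{4})$.

Finally, let $c$ be decisive. Label the alternatives by distinct binary strings of length $\lceil\log_{2}n\rceil$. For $s=2,\dots,n$ in turn, for each position and for each digit, give a round to the following cut. The set $P$ contains the alternatives with that digit in that position, and $\mathcal{B}$ contains the menus $B$ of size $s$ with $c(B)\subseteq P$. The cuts with $s<|A|$ do not cover $A$. Those with $s=|A|$ spare the chosen alternative and remove every alternative with a different label. Later cuts do not change a singleton. Lemma 5 gives the upper bound, and Example 2 with $k=n-1$ gives the lower bound.
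\end{proof}

\section{Conclusion}

When alternatives can be blended and members may dislike blends, sincere voting by veto implies $\beta$ and places no other restriction on the alternatives chosen. Preferences can be taken to be complete, transitive, independent of the menu, and given by convex utility functions. The stronger axiom $\beta^{+}$, which minimal compromise satisfies, says that one round of vetoes is enough. The conditions $\beta_{k}$ describe every case in between. Decisive behavior can always be explained by a committee of order $n\log n$ members, while behavior with ties may need exponentially many.

I have not axiomatized the narrower model with complete preferences and no blends. For decisive behavior, my bounds on the number of members differ by a logarithmic factor. It would also be useful to know which restrictions remain when members cast their vetoes strategically.

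\begin{thebibliography}{99}

\bibitem{AM} Aizerman, M. A. and Malishevski, A. V. (1981). General Theory of Best Variants Choice: Some Aspects. IEEE Transactions on Automatic Control, 26(5), 1030--1040.

\bibitem{AB} Apesteguia, J. and Ballester, M. A. (2013). Choice by Sequential Procedures. Games and Economic Behavior, 77(1), 90--99.

\bibitem{BM} Bhardwaj, B. and Manocha, K. (2021). Choice by Rejection. arXiv:2108.07424.

\bibitem{Bo} Bordes, G. (1976). Consistency, Rationality and Collective Choice. Review of Economic Studies, 43(3), 451--457.

\bibitem{BD} Brandt, F. and Dong, C. (2022). On Locally Rationalizable Social Choice Functions. arXiv:2204.05062.

\bibitem{CT} Cover, T. M. and Thomas, J. A. (2006). Elements of Information Theory, second edition. Wiley.

\bibitem{DK} Danilov, V. and Koshevoy, G. (2005). Mathematics of Plott Choice Functions. Mathematical Social Sciences, 49(3), 245--272.

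\bibitem{CR} de Clippel, G. and Rozen, K. (2021). Bounded Rationality and Limited Data Sets. Theoretical Economics, 16(2), 359--380.

\bibitem{Du} Duggan, J. (2019). Weak Rationalizability and Arrovian Impossibility Theorems for Responsive Social Choice. Public Choice, 179, 7--40.

\bibitem{GS} Graham, R. L. and Sloane, N. J. A. (1980). Lower Bounds for Constant Weight Codes. IEEE Transactions on Information Theory, 26(1), 37--43.

\bibitem{KRS} Kalai, G., Rubinstein, A. and Spiegler, R. (2002). Rationalizing Choice Functions by Multiple Rationales. Econometrica, 70(6), 2481--2488.

\bibitem{KP} Kreps, D. M. and Porteus, E. L. (1979). Temporal von Neumann--Morgenstern and Induced Preferences. Journal of Economic Theory, 20(1), 81--109.

\bibitem{Ma} Machina, M. J. (1984). Temporal Risk and the Nature of Induced Preferences. Journal of Economic Theory, 33(2), 199--231.

\bibitem{MM} Manzini, P. and Mariotti, M. (2007). Sequentially Rationalizable Choice. American Economic Review, 97(5), 1824--1839.

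\bibitem{Mo} Moulin, H. (1985). Choice Functions over a Finite Set: A Summary. Social Choice and Welfare, 2(2), 147--160.

\bibitem{Mu} Mueller, D. C. (1978). Voting by Veto. Journal of Public Economics, 10(1), 57--75.

\bibitem{S69} Sen, A. K. (1969). Quasi-Transitivity, Rational Choice and Collective Decisions. Review of Economic Studies, 36(3), 381--393.

\bibitem{S71} Sen, A. K. (1971). Choice Functions and Revealed Preference. Review of Economic Studies, 38(3), 307--317.

\bibitem{Ty} Tyson, C. J. (2008). Cognitive Constraints, Contraction Consistency, and the Satisficing Criterion. Journal of Economic Theory, 138(1), 51--70.

\bibitem{VC} V\'{a}zquez Corte, M. (2020). A Model of Choice with Minimal Compromise. arXiv preprint, October 2020.

\end{thebibliography}

\end{document}
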